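# The Exact Convergence Region of Perturbed Proximal Gradient ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed proximal gradient ADMM (PPG-ADMM) discounts its multiplier in order to handle two nonsmooth nonconvex blocks under an arbitrary linear constraint. This paper determines how much discounting is needed. For weakly convex terms and small perturbations, we give a closed-form boundary in parameter space. On one side, the approximate KKT residuals are square summable on every problem. On the other, the method cycles on a problem with two scalar variables. The largest safe step size is of order $\sqrt\beta$ in the perturbation parameter $\beta$, whereas the existing guarantee requires order $\beta$. We also find the exact boundary when weak convexity is dropped. The proof tests the two optimality conditions against different two-sided filters of the increments, chosen so that the coupling between the blocks cancels.

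## I. Introduction

Convergence results for the Alternating Direction Method of Multipliers (ADMM) on nonconvex problems usually need a smooth last block and a range condition on the constraint matrices [2]. Zhou, Shi, Guo, Cao and Abdel-Aty [1] avoid both requirements for the problem

$$\min_{x,z}\ F(x)+H(z)\quad\text{s.t.}\quad Ax+Bz=c. \tag{1}$$

Here $F=F^0+F^1$ and $H=H^0+H^1$, with $F^0,H^0$ smooth and $F^1,H^1$ weakly convex. Their method, PPG-ADMM, takes proximal gradient steps of sizes $1/\tau_F$ and $1/\tau_H$, followed by

$$\lambda^{k+1}=\kappa\lambda^k-\rho(Ax^{k+1}+Bz^{k+1}-c),\qquad \kappa=1-\theta,\quad \theta=\rho\beta\in(0,1). \tag{2}$$

A fixed point violates the constraint by $\beta\|\lambda\|$, so $\beta$ should be small. However, [1, Assumption 3] forces $\tau_F>0.4\|A\|^2/\beta$ for every penalty $\rho$. At the value $\beta=10^{-8}$ used in the experiment of [1], the certified steps are extremely short. We therefore ask: *for exactly which parameters does PPG-ADMM converge on every problem?* The contributions are as follows.

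**Exact Region.** Theorem 1 gives the boundary for small $\beta$ and $\theta$, allowing smooth parts and unequal blocks. In the simplest case there are no smooth parts, both terms are $\gamma$-weakly convex, $\|A\|,\|B\|\le a$, $\beta\gamma<a^2$, and $\tau_F=\tau_H=\tau\ge\rho a^2$. The boundary is then

$$\tau=\frac{\rho a^2}{2}+\frac{1+\kappa^2}{2\theta}\,\gamma. \tag{3}$$

**Removal of Weak Convexity.** Theorem 2 gives the boundary for arbitrary lower semicontinuous terms, such as rank and cardinality constraints. For equal blocks without smooth parts, Theorem 3 covers every modulus and every $\theta\in(0,1)$.

**Decoupling Argument.** Instead of comparing consecutive iterates, we compare all pairs of iterates with geometric weights. Suitable weights remove the Gauss–Seidel cross term exactly.

*TABLE I. Parameter conditions for some nonconvex multiplier methods.*

| Reference | Sweep | Nonsmooth terms | Multiplier update | Condition |
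|---|---|---|---|---|
| [3] | one block | convex | discounted | sufficient |
| [4] | Jacobi | convex constraints | discounted | sufficient |
| [5] | Gauss–Seidel | convex | discounted, under-relaxed | sufficient |
| [1] | Gauss–Seidel | two weakly convex | discounted | sufficient |
| [6] | Gauss–Seidel | one arbitrary | undiscounted | tight |
| This paper | Gauss–Seidel | two weakly convex, or two arbitrary | discounted | tight |

### Related Work

The discounted update was analyzed by Hajinezhad and Hong [3], Yang et al. [4], and Kong and Monteiro [5]. For a Jacobi sweep, the sufficient condition in [4] already has a curvature term of order $1/\theta$. The related one-block weakly convex–strongly concave problem is treated in [7].

Themelis and Patrinos [6] proved tight ranges for Douglas–Rachford splitting and ADMM when one term is smooth. Lin et al. [8] allow two nonsmooth terms without a discount, under a subtransversality condition and with a problem-dependent penalty. Square-root dependence on the effective penalty is known for accelerated methods [9], [10], and we claim no new complexity exponent. To our knowledge, no exact parameter region was known for a discounted ADMM.

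Our filters are multipliers of Zames–Falb type [11], [12], a tool brought to optimization by Lessard, Recht and Packard [13]. The polygonal counterexamples follow the roots-of-unity idea of Goujaud, Taylor and Dieuleveut [14]. The new ingredient is the decoupling pair (14).

**Notations.** The variable $q$ ranges over the unit circle, and $\int$ is the average over it. With $y=1-q$ and $w=\operatorname{Re}y\in[0,2]$,

$$|y|^2=2w,\quad \bar y=-\bar qy,\quad \operatorname{Re}\frac1y=\frac12,\quad \operatorname{Re}\frac{\bar y}{y}=w-1,\quad \operatorname{Re}(y^2)=2w(w-1). \tag{4}$$

For sequences indexed by $\mathbb Z$, write $\Delta u^k=u^k-u^{k-1}$, $\hat u(q)=\sum_ku^kq^k$ and $\langle\!\langle u,v\rangle\!\rangle=\sum_k\langle u^k,v^k\rangle$. The indicator function of a set $S$ is $\iota_S$, and $t^+=\max\{t,0\}$. The index $i$ ranges over $\{F,H\}$, and $\mathrm i$ is the imaginary unit.

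## II. Preliminaries

A *filter* is a real rational function $\Pi(q)=\sum_{j\in\mathbb Z}\pi_jq^j$ with no pole on the unit circle. Its coefficients decay geometrically. It acts by $(\Pi u)^k=\sum_j\pi_ju^{k-j}$, and its adjoint is $\bar\Pi(q)=\Pi(1/q)$.

**Definition 1.** A filter is *admissible* if $\Pi(1)=1$ and $\pi_j\le\pi_{j-1}$ for all $j\ne0$. We associate with it the function $m=\bar\Pi/y$, the filter $J=m-1/y$, and the number $J_1=J(1)$.

A sequence is *frozen* if it is constant for $k\le1$ and for $k\ge K$. Since $\bar\Pi=1+yJ$, a frozen $v$ and a finitely supported $d$ satisfy

$$\langle\!\langle v,\Pi d\rangle\!\rangle=\langle\!\langle v,d\rangle\!\rangle+\langle\!\langle J\Delta v,d\rangle\!\rangle. \tag{5}$$

**Lemma 1.** If $0\le\mu\le\mu_0$ and $\mu'\ge0$, then $\dfrac{1+\mu_0\bar y}{(1+\mu\bar y)(1+\mu'y)}$ is admissible.

*Proof.* For $\mu'=0$, we have $\pi_0>0$ and, for $j\ge1$,

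$$\pi_j=0,\qquad \pi_{-j}=-(\mu_0-\mu)\frac{\mu^{j-1}}{(1+\mu)^{j+1}}.$$

This filter is admissible.

Division by $1+\mu'y$ gives $\pi_j'=(1-r)\sum_{l\ge0}r^l\pi_{j-l}$, where $r=\mu'/(1+\mu')$. Thus $\pi_j'\le\pi_{j-1}'\le0$ for $j<0$, and $\pi_j'=r\pi_{j-1}'$ for $j>0$. The coefficients sum to one, so $\pi_0'>0$, and the claim follows. ∎

**Lemma 2.** Let $\Pi$ be admissible, let $u,v$ be frozen, and put $d=\Delta u$. Suppose that each $g(u^k)$ is finite and

$$g(u')\ge g(u^k)+\langle v^k,u'-u^k\rangle-\tfrac\gamma2\|u'-u^k\|^2\quad\text{for all }u',k. \tag{6}$$

Then

$$\langle\!\langle v,\Pi d\rangle\!\rangle\ge g(u^K)-g(u^1)-\gamma\int\operatorname{Re}(m)\|\hat d\|^2.$$

*Proof.* Put $\psi_j=\pi_{j-1}-\pi_j\ge0$ for $j\ne0$. Then $(\Pi d)^k=\sum_{j\ne0}\psi_j(u^k-u^{k-j})$ and $\sum_{j\ne0}j\psi_j=1$. Summing (6) with $u'=u^{k-j}$ and using Parseval's identity gives

$$\sum_k\langle v^k,u^k-u^{k-j}\rangle\ge j\,[g(u^K)-g(u^1)]-\frac\gamma2\int\frac{|1-q^j|^2}{|y|^2}\|\hat d\|^2.$$

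Multiply by $\psi_j$, sum over $j\ne0$, and use $\frac12\sum_{j\ne0}\psi_j|1-q^j|^2=\operatorname{Re}(y\Pi)=|y|^2\operatorname{Re}m$. ∎

**Lemma 3.** Let $f$ be $L$-smooth, and let $\Pi,u,d$ be as above. Define

$$\Lambda=\tfrac12\ \text{ if }\Pi=1,\qquad \Lambda=\operatorname{Re}(qm)+\frac{|qJ-J_1|^2}{2J_1-1}\ \text{ if }J_1\ge1.$$

In either case,

$$\sum_k\langle\nabla f(u^{k-1}),(\Pi d)^k\rangle\ge f(u^K)-f(u^1)-L\int\Lambda\|\hat d\|^2.$$

If $L=0$, this holds for every admissible filter, without the integral.

*Proof.* For $L=0$ the gradient is constant, and for $\Pi=1$ this is the descent lemma. Otherwise, $\varphi=f+\frac L2\|\cdot\|^2$ is convex and $2L$-smooth. By [15, Theorem 2.1.5], the gradients $p^k=\nabla\varphi(u^k)$ satisfy

$$\langle p^k,d^k\rangle\ge\varphi(u^k)-\varphi(u^{k-1})+\tfrac1{4L}\|\Delta p^k\|^2,\qquad \langle\Delta p^k,d^k\rangle\ge\tfrac1{2L}\|\Delta p^k\|^2.$$

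Using (5) and then completing the square,

$$\begin{aligned}
\langle\!\langle qp,\Pi d\rangle\!\rangle
&=\langle\!\langle p,d\rangle\!\rangle+(J_1-1)\langle\!\langle\Delta p,d\rangle\!\rangle+\langle\!\langle(qJ-J_1)\Delta p,d\rangle\!\rangle\\
&\ge\varphi(u^K)-\varphi(u^1)+\int\Big[\tfrac{2J_1-1}{4L}\|\widehat{\Delta p}\|^2-|qJ-J_1|\,\|\widehat{\Delta p}\|\,\|\hat d\|\Big]\\
&\ge\varphi(u^K)-\varphi(u^1)-\frac{L}{2J_1-1}\int|qJ-J_1|^2\|\hat d\|^2.
\end{aligned}$$

Identity (5) also gives $\langle\!\langle qu,\Pi d\rangle\!\rangle=\frac12\|u^K\|^2-\frac12\|u^1\|^2+\int\operatorname{Re}(qm)\|\hat d\|^2$. Subtract $L$ times this identity. ∎

## III. Algorithm and Problem Class

Fix $\rho,\beta>0$ with $\theta<1$, and constants $\alpha_i>0$, $L_i\ge0$, $\tau_i\ge\alpha_i+L_i$ and $\gamma_i\in[0,\tau_i]$. Put $\ell_i=L_i+\gamma_i$. The *class* consists of all problems (1), in all dimensions, that satisfy the following assumption.

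**Assumption 1.**

1. $\rho\|A\|^2\le\alpha_F$ and $\rho\|B\|^2\le\alpha_H$.
2. $F$ and $H$ are proper, lower semicontinuous and bounded below.
3. $F^0$ is $L_F$-smooth and $H^0$ is $L_H$-smooth.
4. If $\gamma_F<\tau_F$, then $F^1$ is $\gamma_F$-weakly convex, and likewise for $H^1$.

Thus $\gamma_i=\tau_i$ means that no convexity is assumed for block $i$.

Write $\operatorname{prox}_g^\tau(v)=\arg\min\{g+\frac\tau2\|\cdot-v\|^2\}$. PPG-ADMM performs

$$\begin{aligned}
x^{k+1}&\in\operatorname{prox}^{\tau_F}_{F^1}\!\Big(x^k-\tfrac1{\tau_F}\big[\nabla F^0(x^k)+A^\top\big(\rho(Ax^k+Bz^k-c)-\kappa\lambda^k\big)\big]\Big),\\
z^{k+1}&\in\operatorname{prox}^{\tau_H}_{H^1}\!\Big(z^k-\tfrac1{\tau_H}\big[\nabla H^0(z^k)+B^\top\big(\rho(Ax^{k+1}+Bz^k-c)-\kappa\lambda^k\big)\big]\Big),
\end{aligned} \tag{7}$$

followed by (2). Minimizers exist because $\tau_i>L_i$. A *run* may use any initial point and any choice of minimizers.

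Let $u=(x,z)$, $d^k=u^k-u^{k-1}$, $f(u)=F^0(x)+H^0(z)$, $C=[A\ \ B]$, $r^k=Cu^k-c$ and $\xi^k=\lambda^k+r^k/\beta$. Set

$$P=\tau_FI-\rho A^\top A,\qquad Q=\tau_HI-\rho B^\top B,\qquad M=\begin{pmatrix}P&-\rho A^\top B\\0&Q\end{pmatrix}.$$

For $k\ge1$, the optimality conditions and (2) become

$$\nabla f(u^{k-1})+v^k+\tfrac1\beta C^\top r^k-C^\top\xi^k+Md^k=0, \tag{8}$$

$$\xi^k=\kappa\xi^{k-1}+\tfrac\kappa\beta Cd^k. \tag{9}$$

The two components of $v^k$ are subgradients that satisfy (6) for $(F^1,\gamma_F)$ and $(H^1,\gamma_H)$. This follows from weak convexity if $\gamma_i<\tau_i$, and from global optimality in (7) if $\gamma_i=\tau_i$.

As in [1], the approximate KKT (AKKT) residual consists of

$$\nabla f(u^k)+v^k-C^\top\lambda^k\qquad\text{and}\qquad r^k+\beta\lambda^k=\beta\xi^k.$$

An AKKT point is one at which both vanish for some subgradient. We also use

$$\Theta(u)=F(x)+H(z)+\frac1{2\beta}\|Cu-c\|^2,\qquad h=\frac1{1-\kappa q}=\frac1{\theta+\kappa y}.$$

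Direct multiplication shows that $h-y=hq(1+\kappa y)$.

**Definition 2.** PPG-ADMM *converges on the class* if every run on every problem satisfies $\sum_k\|d^k\|^2<\infty$ and $\sup_{k\ge1}\Theta(u^k)<\infty$. An *$n$-cycle* is a run of period $n$ that contains no AKKT point. The method *cycles on the class* if, for every sufficiently large $n$, some problem in the class has an $n$-cycle.

By (8) and (9), convergence makes the AKKT residuals square summable. The best residual in $K$ iterations is then $o(1/\sqrt K)$, and the run is bounded if $F$ and $H$ are coercive. Along a cycle, the residual stays bounded away from zero.

## IV. Convergence Analysis

We first reduce convergence to the positivity of a Hermitian form. We then verify positivity for two choices of filters and construct two families of cycles. The theorems follow by matching these results.

Let $\Pi_F,\Pi_H$ be admissible filters covered by Lemma 3. For complex vectors $X,Z$, put

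$$\mathcal Q_F=\operatorname{Re}\big[m_F\big(\rho h\|AX\|^2+y\|X\|_P^2-\gamma_F\|X\|^2\big)\big]-L_F\Lambda_F\|X\|^2.$$

Define $\mathcal Q_H$ in the same way from $B,Q,Z$, and let

$$\mathcal Q=\mathcal Q_F+\mathcal Q_H+\rho\operatorname{Re}\big[\big(m_F(h-y)+\overline{m_Hh}\big)(AX)^*BZ\big]. \tag{10}$$

**Proposition 1.** Suppose that $\mathcal Q\ge\eta(\|X\|^2+\|Z\|^2)$ for some $\eta>0$, all $X,Z$ and all $q\ne1$. Then every run satisfies $\sum_k\|d^k\|^2<\infty$ and $\sup_{k\ge1}\Theta(u^k)<\infty$.

*Proof.* (i) **Finite Horizon.** Freeze $u,v,r$ outside $1\le k\le K$. The frozen increments $\tilde d$ equal $d^k$ for $2\le k\le K$ and vanish elsewhere. Let $(X,Z)$ be their transform, and put $\tilde\xi=\frac\kappa\beta hC\tilde d$. Let $\varepsilon^k$, $k\in\mathbb Z$, be the left side of (8) evaluated on these sequences. We pair it with $\Pi\tilde d$, where $\Pi=\operatorname{diag}(\Pi_F,\Pi_H)$.

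Lemmas 2 and 3 bound the contributions of the first two terms. For the others, put

$$G=\big(m_F(AX)^*+m_H(BZ)^*\big)(AX+BZ).$$

By (4) and (5), the third term contributes

$$\frac1{2\beta}\big(\|r^K\|^2-\|r^1\|^2\big)+\frac1\beta\int\operatorname{Re}G.$$

The fourth contributes $-\frac\kappa\beta\int\operatorname{Re}(yhG)$. Since $1-\kappa yh=\theta h$, these two integrals add up to $\rho\int\operatorname{Re}(hG)$. The fifth term contributes

$$\int\operatorname{Re}\big[ym_F\big(\|X\|_P^2-\rho(AX)^*BZ\big)+ym_H\|Z\|_Q^2\big].$$

Adding the five contributions gives

$$\langle\!\langle\varepsilon,\Pi\tilde d\rangle\!\rangle\ge\Theta(u^K)-\Theta(u^1)+\int\mathcal Q. \tag{11}$$

(ii) **Bounded Increments.** Suppose that $\sup_k\|d^k\|<\infty$. The sequence $\varepsilon^k$ is constant for $k\le1$ and equals $\kappa^{k-1}C^\top\xi^1$ for $2\le k\le K$. For $k>K$, it equals

$$\nabla f(u^K)+v^K+\tfrac1\beta C^\top r^K-C^\top\tilde\xi^k,$$

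which is bounded uniformly in $k$ and $K$ by (8) and (9). The filter coefficients decay geometrically, so for some $\varrho\in(\kappa,1)$,

$$\|(\bar\Pi\varepsilon)^k\|\le c_1\varrho^k+c_2\varrho^{K-k}\qquad(2\le k\le K).$$

The constants do not depend on $K$. Moreover, $\varrho$ and $c_1$ depend only on the filters, the parameters, $f$, $C$, $c$ and $(u^1,v^1,\xi^1)$. From (11),

$$\Theta(u^K)+\eta\sum_{k=2}^K\|d^k\|^2\le\Theta(u^1)+\sum_{k=2}^K\big(c_1\varrho^k+c_2\varrho^{K-k}\big)\|d^k\|. \tag{12}$$

The right side is bounded. Hence $\sup_K\Theta(u^K)<\infty$ and $S^2:=\sum_{k\ge2}\|d^k\|^2<\infty$. In particular $d^k\to0$, so the term containing $c_2$ vanishes as $K\to\infty$. Therefore

$$\eta S^2\le\Theta(u^1)-\inf\Theta+\frac{c_1S}{\sqrt{1-\varrho^2}}.$$

This bounds $S$ independently of $c_2$.

(iii) **Arbitrary Runs.** Fix $K$. Add to $F^1$ and $H^1$ the indicators of closed balls containing the first $K$ iterates. These iterates begin a bounded run on the modified problem, which still belongs to the class. The first iterate is unchanged, and $\inf\Theta$ has not decreased. Step (ii) therefore bounds $\sum_{k=2}^K\|d^k\|^2$ independently of $K$. So the original run has bounded increments, and step (ii) applies to it. ∎

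The next proposition is the main estimate. Define

$$D(t)=\frac\kappa\theta+\theta t.$$

**Proposition 2.** Assume that $\tau_i\ge\alpha_i+3L_i$, and that either $\theta\le1/3$ or $L_F=L_H=0$. Let $t_F,t_H\ge0$ satisfy $t_F+t_H=1$ and $\theta t_i\le1/2$. If

$$\eta_i:=\tau_i+L_i-(1-t_i)\alpha_i-D(t_i)\ell_i>0\qquad(i=F,H), \tag{13}$$

then PPG-ADMM converges on the class.

*Proof.* (i) **Decoupling.** Put $\nu=\frac12-\theta t_H=\kappa-\frac12+\theta t_F$, so that $0\le\nu\le\min\{\kappa,\frac12\}$. Choose

$$\Pi_F=\frac{1+(\kappa/\theta)\bar y}{(1+\kappa\bar y)(1+\nu y)},\qquad \Pi_H=\frac{1+(\kappa/\theta)\bar y}{1+\nu\bar y}. \tag{14}$$

Both are admissible by Lemma 1. Using $h-y=hq(1+\kappa y)$ and $\bar y=-\bar qy$, we obtain

$$m_F(h-y)=\frac{q}{\theta y(1+\nu\bar y)}=-\overline{m_Hh}.$$

Thus the cross term in (10) vanishes.

(ii) **Diagonal Terms.** We treat both blocks at once, dropping the index and writing $A,P,X$ for either block. Let $(\mu,\mu')=(\kappa,\nu)$ for $F$ and $(\mu,\mu')=(\nu,0)$ for $H$. Set

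$$\phi=(1+\mu\bar y)(1+\mu'y),\qquad e=\tfrac12-\mu+\mu'=\theta t,\qquad b=\mu'(1+\mu),\qquad D=D(t).$$

Then $0\le\mu'\le\mu\le\kappa$, $0\le e\le\frac12$, $0\le b\le1$ and $|\phi|\le6$. Also

$$m=\frac{\theta+\kappa y}{\theta y\bar\phi},\qquad J=\frac{\kappa/\theta-\mu+\mu'\bar q(1+\mu y)}{\bar\phi},\qquad J_1=D-\tfrac12\ge0.$$

By (4),

$$\begin{aligned}
R_1&:=\operatorname{Re}(\phi/y)=e+\mu(1+\mu')w,\\
R_2&:=\operatorname{Re}\phi=1+[\mu(1+\mu')+b]w,\\
R_3&:=\operatorname{Re}(y\phi)=2w(1-e+bw).
\end{aligned}$$

Hence $R_1-eR_2=Ew$, where $E=\mu(1+\mu')(1-e)-eb$. We have $E\ge0$ because $\mu'\le\mu$ and $e\le\frac12$. We have $\theta E\le\kappa(1-e)$ because $\theta(1+\mu')\le1$.

Introduce

$$\mathsf a=\rho\|AX\|^2,\quad \mathsf p=\|X\|_P^2+L\|X\|^2,\quad \mathsf g=\ell\|X\|^2,\quad \mathsf s=\mathsf p+t\mathsf a-D\mathsf g.$$

By (13), $\mathsf s\ge\eta_i\|X\|^2$. The quantity $U=\operatorname{Re}[m(h\mathsf a+y\mathsf p-\mathsf g)]$ satisfies

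$$\theta|\phi|^2U=R_1\mathsf a+(\theta R_2+\kappa R_3)\mathsf p-(\theta R_1+\kappa R_2)\mathsf g.$$

Eliminating $\mathsf g$ and using $\theta D=\kappa+\theta e$ gives

$$\begin{aligned}
\theta D|\phi|^2U&=(\theta R_1+\kappa R_2)\mathsf s+\tfrac\kappa\theta Ew\,\mathsf a+(\kappa DR_3-\theta Ew)\mathsf p\\
&\ge\theta D\,\mathsf s+\kappa J_1R_3\,\mathsf p.
\end{aligned} \tag{15}$$

If $L=0$, then $\mathcal Q_i=U\ge\eta_i\|X\|^2/36$.

(iii) **Smooth Parts.** Suppose that $L>0$. Then $\theta\le1/3$, so $J_1\ge3/2$ and $\theta D\le7\kappa/6$. Lemma 3 applies, and

$$\mathcal Q_i=U-\frac{L|qJ-J_1|^2}{2J_1-1}\|X\|^2.$$

The formula for $J$ yields

$$\bar\phi\,(qJ-J_1)=-y\big[J_1(\tfrac32-e)-b+J_1b\bar y\big].$$

Since $0\le J_1(\frac32-e)-b\le J_1(\frac32-e)$ and $bw\le2$,

$$|\phi|^2|qJ-J_1|^2\le2wJ_1^2\big[\tfrac94(1-e)+5bw\big]\le\tfrac92J_1^2R_3.$$

Using $J_1/(2J_1-1)\le3/4$, we get

$$\theta D|\phi|^2(U-\mathcal Q_i)\le\tfrac{63}{16}\,\kappa J_1R_3L\|X\|^2.$$

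The last term of (15) absorbs this, because $\mathsf p\ge4L\|X\|^2$. Again $\mathcal Q_i\ge\eta_i\|X\|^2/36$, and Proposition 1 completes the proof. ∎

For large moduli, the trivial filter turns out to be the best choice. Put

$$\chi=\frac{\kappa(1+\kappa)}{\theta^2}=1-\frac1\theta+\frac{2\kappa}{\theta^2},\qquad \sigma_i=2\tau_i-\ell_i-\alpha_i.$$

**Proposition 3.** If $\sigma_F,\sigma_H>0$ and $\chi(\alpha_F/\sigma_F+\alpha_H/\sigma_H)<1$, then PPG-ADMM converges on the class.

*Proof.* Take $\Pi_F=\Pi_H=1$. From $h/y=(1/y-\kappa h)/\theta$ and $|h|\le1/\theta$, we get $2\operatorname{Re}(h/y)-1\ge-\chi$. Therefore

$$2\mathcal Q\ge\sigma_F\|X\|^2+\sigma_H\|Z\|^2-\chi\rho\|AX+BZ\|^2.$$

The right side is positive definite by the Cauchy–Schwarz inequality. Apply Proposition 1. ∎

We now construct cycles. Each problem below has compact domains and a KKT point at the origin, so it satisfies [1, Assumptions 1 and 2]. From here on, $\omega=2\pi/n$ with $n\ge3$, and $q=\exp(-\mathrm i\omega)$. Thus $y=\mathrm i\omega+O(\omega^2)$.

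**Proposition 4.** For $\alpha_i'\in(0,\alpha_i]$ and $s\in[0,1)$, define

$$T_i=1+\frac{(\theta+\kappa y)\big[(\tau_i+sL_i-\alpha_i')y-s\ell_i\big]}{\alpha_i'},\qquad \Sigma=\frac{T_FT_H}{q(1+\kappa y)}. \tag{16}$$

If $\Sigma\in[0,1]$, then some problem in the class with $x,z\in\mathbb R$ has an $n$-cycle.

*Proof.* Take $c=0$ and columns $A,B\in\mathbb R^2$ with $\rho\|A\|^2=\alpha_F'$ and $\rho\|B\|^2=\alpha_H'$, at an angle whose squared cosine is $\Sigma$. Let

$$F^0(x)=-\tfrac{sL_F}2x^2,\qquad F^1(x)=\iota_{[-1,1]}(x)-\tfrac{s\gamma_F}2x^2,$$

and define $H$ in the same way. The subproblems are strongly convex, and the iteration is linear in the interior of the intervals.

The sequence $(X,Z,-\rho h(AX+BZ))\,q^{-k}$ solves this linear iteration exactly when

$$\begin{pmatrix}\alpha_F'hT_F&\rho A^\top B\,(h-y)\\ \rho A^\top B\,h&\alpha_H'hT_H\end{pmatrix}\begin{pmatrix}X\\Z\end{pmatrix}=0.$$

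The determinant vanishes by (16). Choose a nonzero solution with $|X|,|Z|<1$ and take real parts. This gives a nonconstant run of period $n$. Every AKKT point of this problem is a fixed point of the iteration, so the run contains none. ∎

**Proposition 5.** Let $\alpha_i'\in(0,\alpha_i]$, and let $\varrho_F,\varrho_H>0$ satisfy $\varrho_F\varrho_H=1$. Define

$$V_i=\gamma_i-L_i-\frac{\alpha_i'(1+\varrho_i)}\theta,\qquad N_i=\chi\alpha_i'(1+\varrho_i)-(2\tau_i-\ell_i-\alpha_i').$$

If $0<N_i<2V_i$ for both blocks, then PPG-ADMM cycles on the class.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $c=0$, and let $A$ and $B$ be multiplication by $\sqrt{\alpha_F'/\rho}$ and $\sqrt{\alpha_H'/\rho}$. Choose $X,Z\ne0$ with

$$R:=\frac{BZ}{AX}=\varrho_F\exp(\mathrm i\theta\omega/2).$$

Let $F^0=\frac{L_F}2|\cdot|^2$ and $F^1=\iota_{\mathcal X}-\frac{\gamma_F}2|\cdot|^2$, where $\mathcal X$ is the regular polygon with vertices $Xq^{-k}$. Define $H$ in the same way from $Z$.

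Consider the sequence $(X,Z,-\rho h(AX+BZ))\,q^{-k}$. It satisfies (2). It satisfies (8) with $v_x^k+\gamma_Fx^k=W_Fx^k$ and $v_z^k+\gamma_Hz^k=W_Hz^k$, where

$$\begin{aligned}
W_F&=\gamma_F-L_Fq-(\tau_F-\alpha_F')y-\alpha_F'[h+(h-y)R],\\
W_H&=\gamma_H-L_Hq-(\tau_H-\alpha_H')y-\alpha_H'[h+h/R].
\end{aligned}$$

Expanding with $h=1/\theta-\kappa y/\theta^2+O(\omega^2)$ gives

$$W_i=V_i+\tfrac{\mathrm i\omega}2(N_i-V_i)+O(\omega^2).$$

Hence $|\arg W_i|<\omega/2$ for large $n$.

The normal cone at a vertex of a regular $n$-gon has half-angle $\omega/2$ about the radial direction. The subproblems in (7) are convex because $\gamma_i\le\tau_i$, so the prescribed vertices are their unique minimizers. Finally, $\beta\xi^k=\kappa hy(1+R)AXq^{-k}\ne0$, so the run contains no AKKT point. ∎

For the main theorem we use the following parameter range. Its last condition is the usual linearization requirement, and it follows from [1, Assumption 3] when $\theta\le1/3$.

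**Assumption 2.** Either $\theta\le1/3$, or $\theta\le1/2$ and $L_F=L_H=0$. Moreover, $\theta\ell_i<\alpha_i$ and $\tau_i\ge\alpha_i+3L_i$ for both blocks.

**Theorem 1.** Under Assumption 2, define

$$\delta_i=\frac{\alpha_i+(\kappa/\theta)\ell_i-\tau_i-L_i}{\alpha_i-\theta\ell_i}.$$

PPG-ADMM converges on the class if $\delta_F^++\delta_H^+<1$. It cycles on the class, already with scalar $x$ and $z$, if $\delta_F^++\delta_H^+>1$.

*Proof.* (i) **Convergence.** In (13), $\eta_i=(\alpha_i-\theta\ell_i)(t_i-\delta_i)$. Choose $t_i>\delta_i^+$ with $t_F+t_H=1$, and apply Proposition 2.

If $\delta_F^++\delta_H^+>1$, then either $\delta_F+\delta_H>1$ or one of the $\delta_i$ exceeds one. We treat these cases in turn.

(ii) **The Case $\delta_F+\delta_H>1$.** Let $\delta_i(s)$ be the value of $\delta_i$ when $L_i$ and $\gamma_i$ are multiplied by $s$. Since $\delta_i(0)\le0$, there are $0<s_0<s_1<1$ such that $\delta_F(s)+\delta_H(s)$ is below one at $s_0$ and above one at $s_1$.

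Take $\alpha_i'=\alpha_i$ in (16). Since $q(1+\kappa y)=1-\theta y-\kappa y^2$, we have, uniformly in $s$,

$$\Sigma=\prod_i\Big(1-\frac{s\theta\ell_i}{\alpha_i}\Big)\cdot\big[1+\theta\big(1-\delta_F(s)-\delta_H(s)\big)y\big]+O(\omega^2).$$

At least one $\ell_i$ is positive, so the product over $i$ stays in a compact subset of $(0,1)$ for $s\in[s_0,s_1]$. For large $n$, it follows that $\operatorname{Re}\Sigma\in(0,1)$ on this interval, and that $\operatorname{Im}\Sigma$ has opposite signs at its endpoints. Some $s$ therefore gives $\Sigma\in(0,1)$, and Proposition 4 applies.

(iii) **The Case $\delta_i>1$.** This inequality says that $\tau_i<D(1)\ell_i-L_i$. The equation $T_i=0$ reads

$$\alpha_i'h+(\tau_i+sL_i-\alpha_i')y-s\ell_i=0.$$

Its real part, and its imaginary part divided by $\omega$, form a linear system in $(\alpha_i',s)$. As $n\to\infty$, this system tends to

$$\alpha_i'/\theta=s\ell_i,\qquad \tau_i+sL_i=\alpha_i'(1+\kappa/\theta^2).$$

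The limit system is nonsingular, with solution

$$s=\frac{\tau_i}{D(1)\ell_i-L_i}\in(0,1),\qquad \alpha_i'=\theta s\ell_i\in(0,\alpha_i).$$

For large $n$, the original system therefore has a solution in the same open ranges. Then $\Sigma=0$, and Proposition 4 applies. ∎

The region is symmetric in the two blocks, although the algorithm is not. The order of the updates thus has no effect on it.

**Theorem 2.** Let $\gamma_i=\tau_i$, so that $F^1$ and $H^1$ need not be weakly convex, and let $\theta\le1/2$. PPG-ADMM converges on the class if

$$\frac{\alpha_F}{\tau_F-L_F-\alpha_F}+\frac{\alpha_H}{\tau_H-L_H-\alpha_H}<\frac{\theta^2}{\kappa(1+\kappa)}. \tag{17}$$

It cycles on the class if the reverse strict inequality holds. A fraction with zero denominator is read as $+\infty$.

*Proof.* Convergence is Proposition 3.

For the converse, decrease both $\alpha_i$ by a common factor until (17) is an equality. Call the new values $\alpha_i'$, and put $\sigma_i'=\tau_i-L_i-\alpha_i'>0$. Define $\varrho_i$ by $1/(1+\varrho_i)=\chi\alpha_i'/\sigma_i'$. These two fractions sum to one, so $\varrho_F\varrho_H=1$.

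In Proposition 5 we now have $N_i=0$. Since $\chi\theta\ge3/2$,

$$V_i=\tau_i-L_i-\frac{\sigma_i'}{\chi\theta}>0.$$

A slight increase of both $\alpha_i'$, with $\varrho_i$ fixed, gives $0<N_i<2V_i$. ∎

**Theorem 3.** Let $L_F=L_H=0$, and let both blocks have the same constants $\alpha,\gamma,\tau$. For any $\theta\in(0,1)$ and $\gamma\in[0,\tau]$, PPG-ADMM converges on the class if

$$\tau>\min\Big\{\frac\alpha2+\frac{1+\kappa^2}{2\theta}\gamma,\ \ \frac\gamma2+\frac{1+3\kappa^2}{2\theta^2}\alpha\Big\}. \tag{18}$$

It cycles on the class if the reverse strict inequality holds. The first expression attains the minimum exactly when $\theta\gamma\le2\alpha$.

*Proof.* The two sufficient conditions are Proposition 2 with $t_F=t_H=\frac12$, and Proposition 3. The first expression minus the second equals $\chi(\theta\gamma-2\alpha)/2$. Now suppose that $\tau$ is below both.

If $\theta\gamma>2\alpha$, take $\varrho_i=1$ in Proposition 5. Decrease $\alpha'$ from $\alpha$ until $N=(1+2\chi)\alpha'-(2\tau-\gamma)$ is small and positive. Since $V\ge\gamma-2\alpha/\theta>0$, that proposition applies.

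If $\theta\gamma\le2\alpha$, take $\alpha_i'=\alpha$ in (16). Then $\Sigma$ is the square of

$$\frac{T_F}{\sqrt{q(1+\kappa y)}}=1-\frac{s\theta\gamma}\alpha+\frac\theta\alpha\Big[\tau-\frac\alpha2-D(\tfrac12)s\gamma\Big]y+O(\omega^2).$$

The bracket changes sign on some interval $[s_0,s_1]\subset(0,1)$. On that interval, the constant term stays in a compact subset of $(-1,1)$. For large $n$, the expression is therefore real and in $(-1,1)$ for some $s$. Proposition 4 applies. ∎

**Remark 1.** Fix $\beta$, and let $\alpha=\rho a^2$ with $0<2\beta\gamma<a^2$. The boundary in (18) is then (3), which equals

$$\frac{\theta a^2}{2\beta}+\frac\gamma\theta-\Big(1-\frac\theta2\Big)\gamma.$$

The choice $\tau=\rho a^2=a\sqrt{2\gamma/\beta}$ converges, and no penalty permits $\tau<a\sqrt{2\gamma/\beta}-\gamma$. The largest safe step is thus asymptotic to $\sqrt{\beta/(2\gamma)}/a$ as $\beta\to0$. In particular, the step sizes must shrink with $K$ under the choice $\beta=1/K$ in [1].

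## V. Applications: Matrix Separation and Partial Consensus

**Matrix Separation.** Robust principal component analysis has the constraint $x+z=c$, with weakly convex penalties on the singular values of $x$ and the entries of $z$. Take $\tau_F=\tau_H=\rho>\max\{\gamma_F,\gamma_H\}$, so that the subproblems carry no proximal terms. For two indicator functions, this iteration is Thao's relaxation of Douglas–Rachford splitting [16] after a change of variables.

For $\rho\beta\le1/2$, Theorem 1 gives convergence when

$$\frac{\gamma_F}{1-\beta\gamma_F}+\frac{\gamma_H}{1-\beta\gamma_H}<\frac{\rho^2\beta}{1-\rho\beta}.$$

This bound is sharp over all weakly convex pairs, even for this fixed constraint. Here $\delta_i\ge0$, so only step (ii) of the proof of Theorem 1 is needed. Its example embeds in the plane by restricting $x$ and $z$ to segments along the unit vectors $A$ and $B$. For large $\rho$, the smallest safe perturbation is therefore asymptotic to $(\gamma_F+\gamma_H)/\rho^2$.

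**Partial Consensus.** The decentralized problem in [1] has the constraint $\mathbf Nx+z=0$, and $H$ is the indicator of a closed convex set. Suppose that $0<9\beta\ell_F\le\|\mathbf N\|^2$, and choose

$$\tau_H=\rho=\frac{\sqrt{\ell_F/\beta}}{\|\mathbf N\|},\qquad \tau_F=\|\mathbf N\|\sqrt{\ell_F/\beta}+3L_F.$$

Then Assumption 2 holds, $\delta_H=0$ and $\delta_F<1$, so the unchanged decentralized algorithm converges. At $\beta=10^{-8}$, this uses $\tau_F\approx10^4\|\mathbf N\|\sqrt{\ell_F}$. The condition in [1] requires $\tau_F>4\cdot10^7\|\mathbf N\|^2$.

## VI. Conclusion

This paper locates the boundary between convergence and cycling for PPG-ADMM. For moderate weak convexity, two scalar concave quadratics determine it. For large moduli, two regular polygons do. The results concern worst-case behavior and AKKT residuals, and they do not assert that the iterates converge to a single point. We have not decided the boundary points themselves, or the exact region for parameters outside the ranges of Theorems 1–3.
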